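# Approximating the Joint Density of States of Ferromagnets on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint density of states of a graphical model counts configurations by several statistics at once, such as energy and magnetization. We show that its cumulative version has a fully polynomial randomized approximation scheme (FPRAS) for every Ising ferromagnet, with one budget on the energy and any fixed number of budgets on weighted magnetizations. In particular, in any graph one can approximately count and sample the vertex sets of size at most $k$ and cut weight at most $t$. The algorithm follows from a structural theorem: the multivariate Chernoff bound on such counts is always tight up to a polynomial factor. The proof replaces canonical paths by random fillings of higher dimension and then applies a fixed point theorem. Fields of mixed sign, exact magnetization, or an unbounded number of budgets each make the problem NP-hard.

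## 1 Introduction

The density of states determines the partition function at all temperatures. Its joint version, indexed by energy and magnetization, does so at all external fields as well. Ermon, Gomes, Sabharwal and Selman [1] proposed to compute densities of states by exploiting the structure of the model. Their Density Propagation algorithm is exact on trees, but has no guarantee on loopy graphs. Flat histogram methods [2, 3] apply to any model, and their convergence theory [4] does not give polynomial running times.

For ferromagnets, the partition function can be approximated and the model sampled on every graph [5, 6, 7, 8]. It is standard to convert samples into counts by tuning the parameters and reweighting [9, 10, 11]. This works only if some choice of parameters makes the target values reasonably likely. Local limit theorems supply that fact for graphs of bounded degree, away from phase transitions [10, 11]. Two extreme cases are also understood. With no edges, the problem is multidimensional knapsack counting [12, 13]. With a cut budget within a constant factor of the minimum cut, the solutions can be enumerated [14]. We know of no earlier polynomial-factor approximation for the joint count on general graphs.

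In this paper we prove that suitable parameters always exist, whatever the degrees, weights and budgets. This gives an FPRAS, and it shows that the cumulative joint density is log-concave up to a polynomial factor.

The main obstacle is that rapid mixing does not suffice with several statistics. Mixing provides paths between typical configurations. A path must cross a threshold on a line, but it can go around a point in the plane. We therefore fill whole simplices with typical configurations, so that every target is covered. The idea of random fillings is due to Gromov [15]. Ours are built from the switching argument of Jerrum and Sinclair [5], which is their one-dimensional case. A second obstacle is that flipping one cluster can change the energy by a large amount. We handle it with a supermartingale for Karger's contraction process [14].

## 2 Problem definition and setup

Let $V$ be a set of $n\ge2$ binary variables. A configuration is the set $S\subseteq V$ of variables equal to one. We add a *root* $o$ that never belongs to $S$. Let $\partial S$ be the set of pairs of $V\cup\{o\}$ with exactly one endpoint in $S$. For a weight function $w$ on pairs, $w(\partial S)$ is the total weight of these pairs, and $w(C,C')$ is the weight between disjoint sets $C,C'$. Symmetric difference is written $\oplus$.

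An instance consists of nonnegative weight functions $u,w_0,\dots,w_d$ and budgets $b_0,\dots,b_d\ge0$. Put $p=d+1$ and

$$\phi_j(S)=w_j(\partial S),\qquad \psi(S)=e^{-u(\partial S)} .$$

The functions $u$ and $w_0$ are arbitrary, so $\phi_0$ is any ferromagnetic energy with fields of one sign. For $j\ge1$, $w_j$ is supported on the pairs $\{v,o\}$, so $\phi_j(S)$ is a weighted size of $S$.

We call $S$ *feasible* if $\phi_j(S)\le b_j$ for all $j$. The *joint density of states* and its cumulative version are

$$g(b)=\sum_{S:\ \phi(S)=b}\psi(S),\qquad N(b)=\sum_{S\text{ feasible}}\psi(S).$$

For $u=0$ these are plain counts. The associated exponential family and Chernoff bound are

$$\mu_\theta(S)=\frac{\psi(S)e^{-\theta\cdot\phi(S)}}{Z(\theta)},\qquad U(b)=\inf_{\theta\ge0}e^{\theta\cdot b}Z(\theta).$$

The empty set gives $N\ge1$ and $Z\ge1$, and $\theta=0$ gives $U\le2^n$.

**Normalization.** Replace any zero budget by a positive one below every positive weight of its statistic. Rescale so that every budget is 1, and cap the weights of each $w_j$ at 2. These steps preserve the feasible sets and can only increase $U$. The proofs of the theorems work with normalized instances. We write $|\theta|=\sum_j\theta_j$.

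**Clusters.** Put $J=\sum_j\theta_jw_j$ and $I=u+J$. In the Edwards–Sokal coupling [16], one draws $S\sim\mu_\theta$ and opens each pair $e\notin\partial S$ independently with probability $1-e^{-I_e}$. Let $\omega$ be the set of open pairs and $\mathbb P_\theta$ the joint law. The components of $\omega$ that do not contain $o$ are its *free clusters*, and $k(\omega)$ is their number. Then

$$\mathbb P_\theta(\omega)\propto2^{k(\omega)}\prod_{e\in\omega}(e^{I_e}-1),\tag{1}$$

and given $\omega$, the set $S$ is a uniformly random union of free clusters. In particular, any two vertices of a ferromagnet are on the same side with probability at least $1/2$.

## 3 Estimating the joint density

Our main result is proved in Sections 4–6.

**Theorem 1.** *There is an absolute constant $c$ such that every instance satisfies*

$$n^{-cp^5}\,U(b)\ \le\ N(b)\ \le\ U(b).$$

### 3.1 The algorithm

We use two published results. For Ising ferromagnets with arbitrary nonnegative couplings, the partition function has an FPRAS [5], and one can sample to any inverse polynomial total variation error in polynomial time [6]. They apply to $\mu_\theta$ by treating $o$ as an ordinary vertex and using the global flip symmetry.

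---

**Algorithm 1** Estimating $N$ for a normalized instance.

1. For each $\theta\in\{0,\dots,n\}^p$, estimate $e^{|\theta|}Z(\theta)$ within a factor 2. Keep the $\theta$ with the smallest estimate.
2. Draw independent samples $S\sim\mu_\theta$ and compute $W(S)=1_{\{S\text{ feasible}\}}\,e^{\theta\cdot\phi(S)-|\theta|}$.
3. Return the average of $W$ times an accurate estimate of $e^{|\theta|}Z(\theta)$.

---

**Theorem 2.** *For fixed $d$ and rational inputs written in binary, Algorithm 1 is an FPRAS for $N(b)$. A feasible set with probability approximately proportional to $\psi$ can also be sampled in polynomial time.*

*Proof.* Since $Z\ge1$ and $U\le2^n$, the infimum defining $U$ is attained with $|\theta|\le n$. Rounding the minimizer up costs at most a factor $e^p$. The selected $\theta$ therefore has $e^{|\theta|}Z(\theta)\le4e^pU$. Now $0\le W\le1$, and Theorem 1 gives

$$\mathbb E\,W=\frac{N}{e^{|\theta|}Z(\theta)}\ge\frac{n^{-cp^5}}{4e^p}.$$

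Hence $n^{O(p^5)}\epsilon^{-2}$ samples give relative error $\epsilon$. Accepting $S$ with probability $W(S)$ gives the sampler. Capping $u$ at $n+\log(10/\epsilon)$ changes $N$ by at most $\epsilon/10$, so polynomial numerical precision suffices. $\square$

### 3.2 Relationship with other ensembles

The next consequence says that one table serves all temperatures, all fields of the given sign, and all monotone global factors.

**Corollary 1.** *Fix $d$, and suppose the weights $w_j$ are polynomially bounded integers. In time polynomial in the input size and $1/\epsilon$ one can compute $\hat g$ such that, with probability at least $3/4$,*

$$\sum_b\hat g(b)F(b)=(1\pm\epsilon)\sum_bg(b)F(b)$$

*simultaneously for all coordinatewise nonincreasing $F\ge0$.*

*Proof.* Let $b$ range over a box of $Q=\mathrm{poly}(n)$ integer points containing all values of $\phi$. Counting and sampling feasible sets estimates each $g(b)$ within $\epsilon N(b)/Q$. Monotonicity gives $N(b)F(b)\le\sum_{b'}g(b')F(b')$. Summing the errors proves the claim. $\square$

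**Corollary 2.** *(i) For $0\le\alpha\le1$,*

$$N(\alpha b+(1-\alpha)b')\ge n^{-cp^5}N(b)^\alpha N(b')^{1-\alpha}.$$

*(ii) If $b$ is the mean of $\phi$ under $\mu_\theta$, with $\theta\ge0$, then $\psi(S)/N(b)\le n^{cp^5}\mu_\theta(S)$ for every feasible $S$.*

*Proof.* The function $\log U$ is an infimum of affine functions, so it is concave. This gives (i). In (ii), $\theta$ minimizes the convex function $\theta\cdot b+\log Z(\theta)$. The ratio of the two probabilities is thus $Z(\theta)e^{\theta\cdot\phi(S)}/N\le U/N$. $\square$

Part (ii) is an equivalence of ensembles that holds on every graph, including at critical points.

## 4 Random fillings using even subgraphs

In this section $n\ge4p$, and $\theta$ ranges over the box $\mathcal T=[1,n^2]^p$. Divide $\mathcal T$ into cubes of side $n^{-3}$ and triangulate them in the standard way. There are $n^{O(p)}$ simplices of all dimensions. All implied constants are absolute.

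### 4.1 A representation of maximum degree three

Consider the graph of pairs with $I_e>0$, which does not depend on $\theta\in\mathcal T$. We build a weighted graph $\Gamma$ from it.

- Replace each vertex by a path with one node for each incident edge. Path edges have weight 1.
- Join the two nodes of an original edge $e$ by an edge of weight $x_e=\tanh(I_e/2)$.
- For each original edge $e$, add a separate node carrying a loop of weight $y_e=(e^{I_e}-1)/2$.

Then $\Gamma$ has maximum degree three, and at most $M=4n^2$ nodes and at most $M$ edges.

For $\zeta\subseteq E(\Gamma)$, let $\mathrm{odd}(\zeta)$ be its set of odd-degree nodes. Call $\zeta$ *even* if this set is empty. Let $\pi_\theta(\zeta)$ be the product of its edge weights, divided by the sum of these products over even sets. Thus $\pi_\theta$ is defined for all $\zeta$, and is a probability distribution on the even ones. Let $\omega(\zeta)$ consist of the original edges $e$ such that $\zeta$ contains $e$ or its loop.

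The following is the Grimmett–Janson coupling [17], extended to odd nodes as in [7].

**Lemma 1.** *For every node set $O$ and every $\omega$,*

$$\sum_{\zeta:\ \mathrm{odd}(\zeta)=O,\ \omega(\zeta)=\omega}\pi_\theta(\zeta)\le\mathbb P_\theta(\omega).$$

*Moreover, $\pi_{\theta'}(\zeta)\le e^2\pi_\theta(\zeta)$ whenever $\theta,\theta'$ lie in a common simplex.*

*Proof.* Fix the part of $\zeta$ other than the loops. It may use only path edges and edges of $\omega$. Since $x_e(1+y_e)=y_e$, summing over the loops that produce $\omega$ gives weight $\prod_{e\in\omega}y_e$, whichever part was fixed.

For $O=\emptyset$, the possible parts form a cycle space of size $2^{|\omega|-n+k(\omega)}$, so (1) gives equality. For other $O$ they form a coset of this space, or there are none.

For the second claim, note that $w_j(e)\le\min(2,I_e)$. Hence $|\partial\log x_e/\partial\theta_j|\le1$ and $|\partial\log y_e/\partial\theta_j|\le3$. Across a simplex, the logarithm of any product of weights changes by at most $4n^2p\,n^{-3}\le1$. $\square$

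### 4.2 Unions of intervals

We put a linear order on each $D\subseteq E(\Gamma)$. Link two edges of $D$ if they meet at a node of degree two in $D$. This divides $D$ into *strands*, each a path or a cycle. List each strand from one end to the other. A cycle all of whose nodes have degree two is first cut at a *base node*. These choices are made by a fixed rule depending only on the strand and its ends. Finally, concatenate the strands in the order of their smallest edges, for a fixed numbering of $E(\Gamma)$.

Let $\mathcal S_R(D)$ be the family of unions of at most $R$ intervals in this order. For $R\ge1$ it contains $\emptyset$ and $D$, and it has at most $(M+1)^{2R}$ members.

For a family $\mathcal F$ of edge sets, let $X(\mathcal F)$ be the complex of all faces of $[0,1]^{E(\Gamma)}$ whose vertices all lie in $\mathcal F$.

**Lemma 2.**

*(a) If $A\in\mathcal S_R(D)$, then $|\mathrm{odd}(A)\setminus\mathrm{odd}(D)|\le4R$.*

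*(b) For every edge $e$, $\mathcal S_R(D)\subseteq\mathcal S_{R+30}(D\cup\{e\})$.*

*(c) The complex $X(\mathcal S_R(D))$ is contractible.*

*Proof.* We may take the intervals to be disjoint.

(a) A node of degree two in $D$ can be odd in an interval in only two ways. It can lie at an end of the interval, or it can be the base node of a partly covered strand. There are at most four such nodes per interval.

(b) Call a strand of $D$ or $D\cup\{e\}$ *affected* if it contains an endpoint of $e$. Each set has at most six affected strands. The other strands are common to both sets, with the same internal and relative orders.

Call a consecutive pair in $D$ *broken* if it is not consecutive in $D\cup\{e\}$. A pair from different strands breaks only next to an affected strand of $D$ (at most 12 pairs), or where an affected strand of $D\cup\{e\}$ is inserted (at most 6). A pair within a strand breaks only at an endpoint of $e$ (at most 2), or at the base node of an affected strand of $D\cup\{e\}$ (at most 6). Cutting the intervals at all broken pairs adds at most 26 pieces, and each piece is an interval of the new order.

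(c) The family is closed under deleting all elements of an initial segment of $D$. Slide the first coordinate to zero, then the second, and so on. A point of the complex always remains in a face whose vertices are such truncations of members of the family. $\square$

### 4.3 The filling

Give each $v\in V$ an independent fair bit. Let $S(\zeta)$ be the union of the free clusters of $\omega(\zeta)$ whose smallest vertex has bit 1. This is a uniformly random union of free clusters. Adding one edge to $\zeta$ merges at most two clusters, so

$$S(\zeta\cup\{e\})\ \text{ equals }\ S(\zeta)\ \text{ or }\ S(\zeta)\oplus C\ \text{ for a free cluster }C\text{ of }\omega(\zeta).\tag{2}$$

**Theorem 3.** *There are $\kappa=n^{O(p^3)}$ and random families $L_\Delta$ of edge sets, one for each simplex $\Delta$ and independent of the bits, with the following properties.*

*(i) For every outcome, some continuous map $\Phi:\mathcal T\to[0,1]^{E(\Gamma)}$ sends each $j$-simplex $\Delta$ into the $j$-skeleton of $X(L_\Delta)$.*

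*(ii) For any fixed points $\theta_\Delta\in\Delta$ and events $\mathcal E_\Delta$,*

$$\Pr\big[\exists\Delta\ \exists\zeta\in L_\Delta:\ (\omega(\zeta),S(\zeta))\in\mathcal E_\Delta\big]\le\kappa\max_\Delta\mathbb P_{\theta_\Delta}(\mathcal E_\Delta).$$

*Proof.* Put $R=30p$. For each simplex, independently draw an even set $\eta_\Delta$ from $\pi_\theta$, with $\theta$ its barycenter. For a vertex, set $L_\Delta=\{\eta_\Delta\}$. Otherwise let $L_\partial$ be the union of the families of its facets, and set

$$L_\Delta=\{\eta_\Delta\oplus A:\ \zeta\in L_\partial,\ A\in\mathcal S_R(\zeta\oplus\eta_\Delta)\}.$$

Taking $A=\zeta\oplus\eta_\Delta$ shows that $L_\partial\subseteq L_\Delta$.

*Proof of (i).* We extend $\Phi$ by induction on dimension. Let $\Delta$ be a $j$-simplex with $j\ge1$. Its boundary already maps into the $(j-1)$-skeleton $\Sigma$ of $X(L_\partial)$. Work in the reflected coordinates $D=\zeta\oplus\eta_\Delta$.

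For an $i$-dimensional cube $q$ of $\Sigma$, let $D_q$ be its largest vertex under inclusion, and put

$$K(q)=X(\mathcal S_{1+30i}(D_q)).$$

This is a subcomplex of the reflected $X(L_\Delta)$. If $q'$ is an $i'$-dimensional face of $q$, then $D_q$ is obtained from $D_{q'}$ by adding at most $i-i'$ edges. Lemma 2(b) gives $K(q')\subseteq K(q)$. Applying this to the vertices of $q$ shows that $q\subseteq K(q)$.

We build a homotopy from the inclusion of $\Sigma$ to the constant map $\emptyset$, by induction on $i$. The boundary of $q\times[0,1]$ is already mapped into $K(q)$. This complex is contractible by Lemma 2(c), so the map extends over $q\times[0,1]$ within it.

Thus $\Phi|_{\partial\Delta}$ is null-homotopic in $X(L_\Delta)$ and extends over $\Delta$. Cellular approximation moves the extension into the $j$-skeleton without changing it on the boundary.

*Proof of (ii).* We show by induction that, for a $j$-simplex $\Delta$, every member of $L_\Delta$ has at most $4Rj$ odd nodes, and

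$$\Pr[\zeta'\in L_\Delta]\le B_j\,\pi_\theta(\zeta')\qquad\text{for all }\zeta'\text{ and all }\theta\in\Delta.\tag{3}$$

Here $B_0=1$ and $B_j=(j+1)e^4(M+1)^{2R+4Rj}B_{j-1}$.

Suppose $\zeta'=\eta\oplus A$ arises from the triple $(\zeta,\eta,A)$, and put $\zeta''=\zeta\oplus A$. By Lemma 2(a), both $\zeta'$ and $\zeta''$ have at most $4Rj$ odd nodes. Since $A\subseteq\zeta\oplus\eta$, we have only exchanged edges between $\zeta$ and $\eta$. Therefore

$$\pi_\theta(\zeta)\pi_\theta(\eta)=\pi_\theta(\zeta')\pi_\theta(\zeta''),\qquad\zeta\oplus\eta=\zeta'\oplus\zeta''.$$

Given $\zeta'$ and $\zeta''$, there are at most $(M+1)^{2R}$ choices of $A$, and each determines the triple.

By independence, induction and Lemma 1,

$$\Pr[\zeta\in L_\partial,\ \eta_\Delta=\eta]\le(j+1)e^4B_{j-1}\,\pi_\theta(\zeta)\pi_\theta(\eta).$$

Lemma 1 also shows that the sum of $\pi_\theta(\zeta'')$ over sets with at most $4Rj$ odd nodes is at most $(M+1)^{4Rj}$. Summing over triples proves (3).

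Finally, (3) and Lemma 1 bound the probability in (ii), for a single $\Delta$, by $B_p(M+1)^{4Rp}\,\mathbb P_{\theta_\Delta}(\mathcal E_\Delta)$. Since $B_p=n^{O(p^3)}$, a union bound over simplices finishes the proof. $\square$

## 5 Bounds on threshold crossings using random contraction

The filling may produce only a cluster whose flip takes $\phi_0$ across its budget, possibly by a long jump. We now show that such flips can be likely only if $N$ is large.

Fix $\theta$. Let $\mathcal W$ be a family of configurations and $\tau$ a number such that:

1. if $S\subseteq T\subseteq S'$ and $S,S'\in\mathcal W$, then $T\in\mathcal W$;
2. every $S\in\mathcal W$ with $\phi_0(S)\le1$ is feasible;
3. every $S\in\mathcal W$ with $\phi_0(S)>1$ has $J(\partial S)\ge\tau$.

A *crossing* is a pair $(S,C)$, with $C$ contained in $S$ or disjoint from it, such that

$$S,\ S\oplus C\in\mathcal W,\qquad\phi_0(S)\le1<\phi_0(S\oplus C).$$

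If $C$ is split into $C_1$ and $C_2$, then $S\oplus C_1\in\mathcal W$ by property 1. Consequently,

$$(S,C_1)\ \text{ or }\ (S\oplus C_1,C_2)\ \text{ is a crossing.}\tag{4}$$

**Theorem 4.** *Let $\mathcal C$ be the event that $(S,C)$ or $(S\oplus C,C)$ is a crossing for some free cluster $C$. For every $\rho>0$,*

$$\mathbb P_\theta(\mathcal C)\le2n^2e^{-\rho/4}+2n\,e^{\rho-\tau}\frac{N}{Z(\theta)}.$$

*Proof.* Let $\mathbb Q$ be the following process, independent across pairs. A pair $e$ is open at time 0 with probability $1-e^{-u_e}$. Otherwise it opens at rate $J_e$ during $[0,1]$. We call the current components *blocks*, and a block is free if it avoids $o$.

We realize $\mathbb P_\theta$ by drawing $S\sim\mu_\theta$ and running this process only outside $\partial S$. Under $\mathbb Q$, the pairs of $\partial S$ stay closed with probability $Z(\theta)\mu_\theta(S)$. Hence the history has density $2^{k(\omega)}/Z(\theta)$ with respect to $\mathbb Q$. Given the history up to time $s$, the set $S$ is a union of free blocks with probability proportional to $e^{-(1-s)J(\partial S)}$.

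For a free block $C$, put

$$f(C)=\sum_{C'\ne C\text{ free},\ |C'|\ge|C|}J(C,C'),$$

and put $f=0$ on the root block. Let $C_v(s)$ be the block of $v$, and define

$$h_v(s)=\int_0^sf(C_v(r))\,dr,\qquad h_C=\max_{v\in C}h_v .$$

*Step 1: $h$ is small under $\mathbb P_\theta$.* The conditional law of $S$ is a ferromagnet, so two blocks are on the same side with probability at least $1/2$. They therefore merge at rate at least $J(C,C')/2$. It follows that $|C_v|$ at least doubles at rate at least $f(C_v)/2$. Thus $e^{h_v/4}/|C_v|$ is a supermartingale, and $\mathbb E\,e^{h_v(1)/4}\le n+1$. This gives

$$\mathbb P_\theta\big(\max_vh_v(1)>\rho\big)\le2n^2e^{-\rho/4}.\tag{5}$$

*Step 2: a supermartingale under $\mathbb Q$.* Call a crossing $(S,C)$ *live* if $S$ is a union of free blocks and $C$ is a free block. Let

$$Y_s=e^{\tau s}\sum_{(S,C)\text{ live at time }s}e^{-h_C(s)}.$$

A live crossing dies when a pair in $\partial S\cup\partial C$ opens. This happens at rate

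$$J(\partial(S\oplus C))+m(S,C),$$

where $m(S,C)$ is the $J$-weight from $C$ to the other blocks on its side in $S\oplus C$.

A crossing becomes live only when free blocks $C_1,C_2$ merge, and it then has the form $(S,C_1\cup C_2)$. Label the blocks so that $|C_1|\le|C_2|$. Using (4), charge this birth to one of the live crossings $(S,C_1)$ and $(S\oplus C_1,C_2)$. The new term of $Y$ is no larger than the term charged.

Now fix a live crossing $(S,C)$. For each of the two kinds of charge, a birth charged to it is determined by the block that merges with $C$.

- In the first kind, that block is free and at least as large as $C$. The total rate is at most $f(C)$.
- In the second kind, that block is on the same side as $C$ in $S\oplus C$. The total rate is at most $m(S,C)$.

Between merges, $h_C$ grows at rate $f(C)$. The drift assigned to $(S,C)$, divided by its term in $Y$, is therefore at most

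$$\tau-f(C)-J(\partial(S\oplus C))-m(S,C)+f(C)+m(S,C)\le0,$$

by property 3. So $\mathbb E_{\mathbb Q}Y_1\le\mathbb E_{\mathbb Q}Y_0$. At time 0, a set $S$ is a union of free blocks with probability $\psi(S)$. Property 2 then gives $\mathbb E_{\mathbb Q}Y_0\le nN$.

*Step 3: change of measure.* Given the whole history, $\mathcal C$ has probability at most $2\cdot2^{-k(\omega)}$ times the number of live crossings. When $\max_vh_v(1)\le\rho$, this number is at most $e^{\rho-\tau}Y_1$. Changing measure to $\mathbb Q$ bounds this part of the probability by $2e^{\rho-\tau}nN/Z(\theta)$. Adding (5) proves the theorem. $\square$

## 6 Bounds on the joint density using $p$-dimensional fillings

We now prove Theorem 1.

### 6.1 Upper bound

For $\theta\ge0$, every feasible $S$ has $e^{\theta\cdot(b-\phi(S))}\ge1$. Multiplying by $\psi(S)$ and summing gives $N\le U$.

### 6.2 Lower bound

Let $c_0$ be a large absolute constant. If $n<c_0p^5$, then $U/N\le2^n\le n^{c_0p^5}$. So assume $n\ge c_0p^5$. With $\kappa\ge1$ from Theorem 3, put

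$$\lambda=\log(8n\kappa),\qquad\Lambda=2p\lambda,\qquad\rho=4\log(8n^2\kappa).$$

For $c_0$ large enough, $1<\Lambda<n^2/2$ and $\kappa p2^ne^{-n^2/2}\le1/4$.

**Four events.** For each simplex $\Delta$ fix a point $\theta=\theta_\Delta\in\Delta$, and define

$$s_j(S)=\theta_j(1-\phi_j(S)),\qquad\mathcal W=\{S:\ 0\le s_j(S)\le3\Lambda\ \text{ for }j=1,\dots,d\}.$$

The statistics $\phi_1,\dots,\phi_d$ are monotone in $S$. Hence $\mathcal W$ has the three properties of Section 5, with $\tau=|\theta|-3p\Lambda$. Let $\mathcal E_\Delta$ be the union of the following events, whose probabilities we bound under $\mathbb P_\theta$.

(E1) *Some free cluster $C$ has $J(C,o)>\lambda$.* Condition on the open pairs inside $V$. By (1), a component $C$ is free with probability $2/(1+e^{I(C,o)})$. So (E1) has probability at most $2ne^{-\lambda}=1/(4\kappa)$.

(E2) *For some $j$, $\theta_j=n^2$ and $\phi_j(S)>1/2$.* Since $Z\ge1$, the probability is at most $p2^ne^{-n^2/2}\le1/(4\kappa)$.

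(E3) *$S\in\mathcal W$ and $0\le s_0(S)\le3\Lambda$.* Such sets are feasible and have $\theta\cdot\phi(S)\ge\tau$. The probability is at most $e^{-\tau}N/Z(\theta)\le e^{3p\Lambda}N/U$.

(E4) *The event $\mathcal C$ of Theorem 4.* Its probability is at most $1/(4\kappa)+2ne^{\rho+3p\Lambda}N/U$.

**One of the events always occurs.** We claim that, for every outcome, there are $\Delta$ and $\zeta\in L_\Delta$ with $(\omega(\zeta),S(\zeta))\in\mathcal E_\Delta$. We may assume that (E1) and (E2) never occur.

Let $\tilde\phi_j$ be the multilinear extension of $\zeta\mapsto\phi_j(S(\zeta))$. For $z\in\mathcal T$, define the continuous functions

$$F_j(z)=z_j\big(1-\tilde\phi_j(\Phi(z))\big)-\Lambda,\qquad j=0,\dots,d.$$

On the face $z_j=1$ we have $F_j\le1-\Lambda<0$. On the face $z_j=n^2$, the absence of (E2) gives $F_j\ge n^2/2-\Lambda>0$. The Poincaré–Miranda theorem states that continuous functions with these signs on the opposite faces of a box have a common zero $z$.

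Let $\Delta$ contain $z$. Then $\Phi(z)$ lies in a cube $q$ of dimension at most $p$, all of whose vertices belong to $L_\Delta$. Each $\tilde\phi_j(\Phi(z))$ is an average of values at these vertices, and $1/2\le\theta_j/z_j\le2$. So for each $j$, some vertex has $s_j\ge\Lambda/2$ and some vertex has $s_j\le2\Lambda$.

Let $j\ge1$. By (2) and the absence of (E1), $s_j$ changes by at most $\lambda$ along each edge of $q$. Every vertex therefore has

$$0=\Lambda/2-p\lambda\le s_j\le2\Lambda+p\lambda\le3\Lambda .$$

That is, $S(\zeta)\in\mathcal W$ for every vertex $\zeta$ of $q$.

If all vertices have $\phi_0\le1$, then a vertex with $s_0\le2\Lambda$ satisfies (E3). Otherwise, since some vertex has $s_0>0$, an edge of $q$ joins a vertex with $\phi_0\le1$ to one with $\phi_0>1$. By (2), the smaller of these two edge sets satisfies (E4). This proves the claim.

**Conclusion.** The claim and Theorem 3(ii) give

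$$1\le\frac34+3n\kappa\,e^{\rho+3p\Lambda}\,\frac NU .$$

Since $\log\kappa$ and $\rho$ are $O(p^3\log n)$, and $p\Lambda=O(p^5\log n)$, we obtain $N/U\ge n^{-O(p^5)}$. $\square$

## 7 Limits of the result

The exponent in Theorem 1 must grow with $d$. Take $u=w_0=0$, split $V$ into $d$ equal groups, and let $\phi_j$ count the elements of $S$ in group $j$, with budget $1/2$. Then $N=1$, while $U\ge(n/d)^{d/2}$.

Standard reductions also show that the natural relaxations of Theorem 2 are hard.

**Proposition 1.** *Unless NP = RP, there is no FPRAS after any one of the following changes:*

*(a) $\phi_0$ may have fields of both signs;*

*(b) a constraint $|S|=k$ is allowed;*

*(c) the constraint on $\phi_0$ is a lower bound;*

*(d) the number of budgets is part of the input.*

*Proof.* (a) Take a graph on $r$ vertices and an integer $k$. Introduce a variable $x_v$ for each vertex and $r+3$ variables $y_{e,i}$ for each edge. Use the energy

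$$\sum_vx_v+(k+1)\sum_{e=\{v,v'\}}\sum_iy_{e,i}(2-x_v-x_{v'}).$$

Its interactions are ferromagnetic, because $2y(1-x)=|y-x|+y-x$. The number of configurations of energy at most $k$ is $\sum_{|T|\le k}2^{(r+3)e(T)}$, where $e(T)$ counts the edges inside $T$. It is at least $2^{(r+3)\binom k2}$ if there is a $k$-clique, and at most one eighth of this otherwise.

(b), (c) Deciding whether the count is positive solves minimum bisection and maximum cut, respectively.

(d) The constraints $|S\cap\{v,v'\}|\le1$ encode independent sets, which are NP-hard to count approximately [18]. $\square$

In case (a), approximating the partition function is equivalent to counting independent sets in bipartite graphs [19], a problem not known to be NP-hard.

## 8 Conclusions

On every graph, the partition function of a ferromagnet determines its cumulative joint density of states up to a polynomial factor, and sampling then removes that factor. The proof rests on a higher-dimensional version of canonical paths.

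We have not optimized the exponent, and we make no claim about practical running time. One case remains open: hard budgets on two or more general cut functions. Theorem 3 holds there without change. What is missing is an analogue of Theorem 4, because flipping part of a cluster can move a second cut function far outside its window.
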